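# Equilibria of Potential Games on Galton–Watson Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the linear–quadratic and nonlinear potential games of Neuman and Tuschmann have an equilibrium on a sparse random graph. The answer depends on the random walk operator on the space of rooted graphs, whose spectrum can be much larger than that of the walk on any realization. We prove that on unimodular multitype Galton–Watson trees the excess consists of isolated eigenvalues. For a single-type tree with nonconstant degrees and minimum degree $d\ge3$, the norm on centered action rules is exactly $2\sqrt{d-1}/d$, so every centered square-integrable incentive $\eta$ has an equilibrium. If vertices of degree one or two occur, a sufficient condition is $\mathbb E[\eta^2\log^4(e+|\eta|)]<\infty$, and this moment condition is optimal. We also prove existence for all $p$-Laplacian games with bounded centered incentives.

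**Mathematics Subject Classification (2020):** 91A43, 60J80, 05C81, 47A10

**Keywords:** network games, potential games, unimodular Galton–Watson trees, representative player, Poisson equation, Ramanujan graphings

## 1 Introduction

In a network game, the cost of each player depends on the actions of that player's neighbors in a graph. When the graph is large and sparse, it is natural to replace it by its local weak limit, a unimodular random rooted graph [1]. For random graphs with prescribed degrees, this limit is a unimodular Galton–Watson tree.

Neuman and Tuschmann [12] describe a potential game on such a limit through one representative player, the root, whose action is a square-integrable function of the rooted graph. In their linear–quadratic example, players respond to an incentive $\eta$ and pay for disagreeing with their neighbors. The equilibria solve the Poisson equation $(I-P)x=\eta/\deg$, where $P$ moves the root to a uniformly chosen neighbor.

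Corollary 4.2 of [12] solves this equation when the walk $P_G$ on each realization $G$ has spectral radius $\rho(P_G)<1$ and $\eta$ is square summable over the vertices. On an infinite unimodular graph, however, the second hypothesis forces $\eta=0$ (Remark 2.2). The contraction method of [13] does not apply either, because best responses commute with adding a constant. This leaves the following question:

> *For which incentives does the representative player have an equilibrium?*

The difficulty is that $P_G$ acts on functions that decay at infinity, while $P$ acts on stationary functions, which do not. An example of Frączyk, reported in [7], shows that $\rho(P_G)<1$ need not give $P$ a spectral gap. So we also ask:

> *On a Galton–Watson tree, does the walk on one realization determine the spectrum of $P$?*

When the graph is a regular tree and all randomness lies in independent labels, the answer is yes, by Lyons and Nazarov [9] and Backhausz, Szegedy and Virág [2]. Jardón-Sánchez and Tóth [7] proved the corresponding norm bound on general unimodular graphs for the part of the spectrum that comes from the labels. The remaining part, which they call the skeleton, is the spectrum of $P$. For Galton–Watson trees, ergodicity of $P$ goes back to Lyons, Pemantle and Peres [10]. For minimum degree at least three, some positive gap follows from the expansion of the configuration model (see [3]). To our knowledge, its value has not been determined.

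In Section 3, we answer both questions for Galton–Watson trees. Theorem 3.1 transfers nearest-neighbor quadratic inequalities from the realizations to the representative player, with the same constants and an explicit correction of finite rank. Theorem 3.3 confines the essential spectrum of every finite-range operator to the spectrum on the realizations. Theorem 3.4 shows that $\rho(P_G)<1$ is the exact condition for solvability with all centered incentives, and Theorem 3.5 computes the spectrum of $P$. Theorem 3.7 gives the optimal moment condition when there is no gap, and Theorem 3.9 treats nonlinear games.

The main idea is to decompose an action rule according to how deeply it depends on each branch at the root. In each component, at most one branch is strictly deepest. This direction replaces the orientation toward a fixed vertex that one uses on a single tree, and that no stationary rule can provide.

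Section 4 applies the results to local public goods and shows that independence of the branches cannot be dropped. Sections 5–8 contain the proofs.

## 2 Model Setup

### 2.1 Unimodular Galton–Watson trees

All degrees are at most $D$. As in [12], $\mathcal G_*$ is the space of isomorphism classes $[G,o]$ of connected rooted graphs, and $B_r(G,v)$ is the ball of radius $r$ around $v$. A probability measure $\mu$ on $\mathcal G_*$, with expectation $\mathbb E$, is unimodular if it satisfies the mass-transport principle
$$
\mathbb E\sum_v F([G,o,v])=\mathbb E\sum_v F([G,v,o])\quad\text{for all measurable }F\ge0. \tag{2.1}
$$
An almost sure property of the root then holds almost surely at every vertex. The measure is ergodic if events invariant under rerooting have probability zero or one.

**Definition 2.1.** Let $\mathcal T$ be a finite set of edge types with an involution $i\mapsto\bar i$, and let $\mathcal S$ be a countable set of vertex types. A vertex of type $s$ has $k(s)\le D$ half-edges, of types $\tau_1(s),\dots,\tau_{k(s)}(s)\in\mathcal T$. Let $n_i(s)$ count those of type $i$. Fix a probability measure $\pi$ of full support on $\mathcal S$ such that
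$$
\nu_i:=\sum_s\pi(s)n_i(s)\quad\text{satisfies}\quad\nu_i=\nu_{\bar i}>0 .
$$
An *$i$-branch* is generated recursively. Its top vertex has type $s$ with probability $\pi(s)n_{\bar i}(s)/\nu_i$. One half-edge of type $\bar i$ is reserved for the parent, and every other half-edge, of type $j$ say, leads to an independent $j$-branch.

In the *multitype Galton–Watson tree*, the root has a type drawn from $\pi$, and each of its half-edges leads to an independent branch of the corresponding type. We write $\mu$ for its law after the types are forgotten.

Let $\mathsf P_i$ be the law of an $i$-branch, up to isomorphism. For $u\sim v$, let $\tau(u,v)$ be the type of the half-edge at $u$, and let $G_{u\setminus v}$ be the component of $u$ after the edge is deleted. The definition gives, for $F\ge0$,
$$
\mathbb E\sum_{v\sim o:\ \tau(o,v)=i}F(G_{o\setminus v},G_{v\setminus o})=\nu_i\iint F(T,T')\,\mathsf P_{\bar i}(dT)\,\mathsf P_i(dT'). \tag{2.2}
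$$
This is symmetric under reversing the edge, so the typed tree is unimodular [1, Proposition 2.2]. The class contains the universal covers of finite graphs and the bounded-degree trees with prescribed neighborhood statistics of Bordenave and Caputo [4].

With one edge type and the degree as vertex type, we obtain the usual unimodular Galton–Watson measure $\mathrm{UGW}(\pi)$ with degree distribution $(\pi_k)$. It is supercritical if $\sum_kk(k-2)\pi_k>0$. In that case $\mathrm{UGW}_\infty(\pi)$ denotes the unimodular measure obtained by conditioning the tree to be infinite.

### 2.2 The potential network game

An action rule is an element $x\in\mathcal H:=L^2(\mu,\mathbb R)$, and we write $x_v=x([G,v])$. Fix $\eta\in\mathcal H$ and a convex, even, continuously differentiable function $W$ with $W(0)=0$. Following [12, Section 4], the costs and the potential are
$$
J_v(x)=-\eta_vx_v+\sum_{u\sim v}W(x_v-x_u),\qquad
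\Phi(x)=\mathbb E\Big[-\eta_ox_o+\frac12\sum_{v\sim o}W(x_o-x_v)\Big].
$$
A rule $x\in\mathcal H$ is a *quenched Nash equilibrium* if, almost surely, the root cannot lower its cost by a unilateral deviation. By convexity, this is equivalent to
$$
\sum_{v\sim o}W'(x_o-x_v)=\eta_o\quad\text{almost surely}. \tag{2.3}
$$

The *linear–quadratic game* is the case $W(z)=z^2/2$. When discussing it, we assume $\deg(o)\ge1$ and use the equivalent inner product $\langle x,y\rangle=\mathbb E[\deg(o)x_oy_o]$, with norm $\|\cdot\|$. Set
$$
(Px)_o=\frac1{\deg(o)}\sum_{v\sim o}x_v,\qquad\Delta=I-P,\qquad\xi=\frac\eta{\deg},\qquad\mathcal H_0=\{x:\langle x,1\rangle=0\}.
$$
Then (2.3) reads $\Delta x=\xi$. By (2.1), $P$ is a self-adjoint contraction, and
$$
\mathcal E(x):=\langle x,\Delta x\rangle=\frac12\mathbb E\sum_{v\sim o}(x_o-x_v)^2 .
$$
An equilibrium can therefore exist only if $\eta$ is *centered*, meaning $\mathbb E\eta_o=0$, or equivalently $\xi\in\mathcal H_0$. If $\mu$ is ergodic, then $\ker\Delta$ consists of the constants, so equilibria are unique up to a constant.

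We write $P_G$ for the random walk operator on $\ell^2(G,\deg)$ and $p_G^{(n)}$ for its transition probabilities. Its norm is the spectral radius $\rho(P_G)$ [16, Section 10].

**Remark 2.2.** Suppose that $G$ is almost surely infinite and $S=\sum_v\xi_v^2<\infty$. On $\{S>0\}$, let every vertex send mass $\xi_v^2/S$ to each $v$. The root sends mass at most one, and receives infinite mass if $\xi_o\ne0$. Hence $\xi=0$ by (2.1). So nontrivial incentives lie outside the space on which $P_G$ acts.

## 3 Main Results

### 3.1 From the realizations to the representative player

**Theorem 3.1.** *Consider a multitype Galton–Watson tree, with vertex types $s_v$. Let $\alpha:\mathcal S\to[0,\infty)$ be bounded, and let $\beta_i=\beta_{\bar i}$ be real numbers. Suppose that almost surely*
$$
\sum_v\sum_{u\sim v}\beta_{\tau(v,u)}\varphi(v)\varphi(u)\le\sum_v\alpha(s_v)\varphi(v)^2\quad\text{for all finitely supported }\varphi. \tag{3.1}
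$$
*Then every square-integrable function $x$ of the typed rooted tree satisfies*
$$
\Big|\,\mathbb E\sum_{v\sim o}\beta_{\tau(o,v)}x_ox_v-\sum_{i\in\mathcal T}\frac{\beta_i\,m_i\,m_{\bar i}}{\nu_i}\Big|\le\mathbb E[\alpha(s_o)x_o^2],\qquad m_i:=\mathbb E[n_i(s_o)x_o]. \tag{3.2}
$$

**Remark 3.2.** On every tree and for every $t\ge1$, (3.1) holds with
$$
\beta\equiv1,\qquad\alpha=t+\frac{\deg-1}{t}. \tag{3.3}
$$
To see this, fix a root and sum $2|\varphi(u)\varphi(v)|\le t\varphi(u)^2+t^{-1}\varphi(v)^2$ over all pairs of a child $u$ and its parent $v$. The associated quadratic form is known as the Bethe Hessian. Non-backtracking estimates for finite random graphs, such as those of [5], control it when $t$ exceeds the square root of the mean offspring number. We will need smaller values of $t$, down to $t\downarrow1$.

The next result also covers interior gaps of the spectrum. A *finite-range kernel* is a real function $A(u,v)=A([G,u,v])$ that, for some $r$, vanishes when $d_G(u,v)>r$ and otherwise depends only on $B_r(G,u)$ and the position of $v$ in it. It defines an operator $A_G$ on $\ell^2(G)$, and an operator $(Ax)_o=\sum_vA(o,v)x_v$ on $L^2(\mu)$. Both are self-adjoint if the kernel is symmetric.

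**Theorem 3.3.** *Consider a multitype Galton–Watson tree with $\mathcal S$ finite. Let $A$ be a symmetric finite-range kernel, and let $\Sigma\subset\mathbb R$ be a closed set that almost surely contains the spectrum of $A_G$. Then the essential spectrum of $A$ on $L^2(\mu)$ is contained in $\Sigma$.*

In particular, if $0\notin\Sigma$, then $\ker A$ is finite-dimensional, and $Ax=\eta$ is solvable exactly when $\eta\perp\ker A$. This is a Fredholm alternative for linear–quadratic games, and it does not require a convex potential. Theorems 3.1 and 3.3 are proved in Section 5.

### 3.2 Linear–quadratic games

**Theorem 3.4.** *Let $\mu$ be the law of a multitype Galton–Watson tree, and let $\rho=\operatorname{ess\,sup}\rho(P_G)$.*

*(i) Outside $[-\rho,\rho]$, the spectrum of $P$ consists of at most $|\mathcal T|$ eigenvalues, counted with multiplicity.*

*(ii) Suppose that $\mu$ is ergodic and has no atoms. Then the linear–quadratic game has a quenched Nash equilibrium for every centered $\eta\in\mathcal H$ if and only if $\rho<1$.*

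With a single type, the only exceptional eigenfunction is the constant.

**Theorem 3.5.** *Let $\mu=\mathrm{UGW}(\pi)$, where $\pi$ is not a point mass and the minimum degree is $d\ge3$. Put $\rho=2\sqrt{d-1}/d$. Then*
$$
\operatorname{spec}(P|_{\mathcal H_0})=[-\rho,\rho]=\operatorname{spec}(P_G)\quad\text{almost surely}.
$$
*For every centered $\eta\in\mathcal H$, the unique quenched Nash equilibrium in $\mathcal H_0$ is*
$$
x^*_o=\sum_{n=0}^\infty\Big(\sum_up_G^{(n)}(o,u)\,\xi_u\Big). \tag{3.4}
$$
*The series converges almost surely and in $\mathcal H$. Moreover $\|x^*\|\le(1-\rho)^{-1}\|\xi\|$, and this constant is optimal.*

Theorems 3.4 and 3.5 are proved in Section 6.

**Remark 3.6.** Formula (3.4) is the Green kernel formula of [12], with the sum over vertices taken first. The norm bound also holds for rules that use independent uniform labels: include finitely many binary digits of the labels in the vertex types, and approximate. Thus the Bernoulli graphing of $\mathrm{UGW}(\pi)$ is Ramanujan. We make no claim about the second eigenvalue of finite random graphs.

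Vertices of degree one or two destroy the spectral gap, but only a logarithmic amount of integrability is lost.

**Theorem 3.7.** *Let $\mu=\mathrm{UGW}_\infty(\pi)$ with $\pi$ supercritical.*

*(i) There are $c,C>0$ such that $\|e^{-t\Delta}\zeta\|\le Ce^{-ct^{1/3}}\|\zeta\|_\infty$ for all $t\ge0$ and all bounded $\zeta\in\mathcal H_0$.*

*(ii) If $\eta$ is centered and $\mathbb E[\eta_o^2\log^4(e+|\eta_o|)]<\infty$, then the linear–quadratic game has a quenched Nash equilibrium, unique up to a constant.*

*(iii) Suppose that $\pi_1+\pi_2>0$. Then the exponent $1/3$ in (i) cannot be increased. Moreover, for every nondecreasing $\omega\ge0$ with $\omega(u)=o(\log^4u)$, there is a centered $\eta\in\mathcal H$ with $\mathbb E[\eta_o^2\,\omega(|\eta_o|)]<\infty$ for which no quenched Nash equilibrium exists.*

Theorem 3.7 is proved in Section 7.

**Remark 3.8.** The exponent $1/3$ is familiar from return probabilities on Galton–Watson trees [14], where it is also caused by long paths. Part (i) concerns all bounded functions of the rooted tree, with no locality assumption. The geometric picture in its proof is the decorated expander of [3].

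### 3.3 Nonlinear games

**Theorem 3.9.** *Let $\mu=\mathrm{UGW}_\infty(\pi)$ with $\pi$ supercritical, and suppose that $\liminf_{z\to\infty}W(z)/z^p>0$ for some $p>1$. Then every bounded centered $\eta$ admits a quenched Nash equilibrium that minimizes $\Phi$ over $\mathcal H$.*

This includes all the $p$-Laplacian games of [12, Section 4.2]. Theorem 3.9 is proved in Section 8.

## 4 Examples

### 4.1 Local public goods

In the game of Bramoullé, Kranton and D'Amours [6], actions lie in $[0,1]$ and
$$
J_v(x)=\tfrac12x_v^2-x_v+\delta x_v\sum_{u\sim v}x_u,\qquad\delta>0 .
$$
The best response is $\max(0,1-\delta\sum_{u\sim v}x_u)$, which is a contraction in the supremum norm when $\delta<1/D$.

Let $\mu=\mathrm{UGW}(\pi)$, where $\pi$ charges at least two positive degrees and $D$ is the largest. Theorem 3.1 and (3.3), with $t=\sqrt{D-1}$, give
$$
\mathbb E\sum_{v\sim o}x_ox_v\ge-2\sqrt{D-1}\;\mathbb E x_o^2\quad\text{for all }x\in\mathcal H .
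$$
The potential is therefore strongly convex for $\delta<1/(2\sqrt{D-1})$. For a convex potential, quenched equilibria and minimizers coincide [12, Theorem 3.5]. So there is exactly one quenched Nash equilibrium in this larger range. For $\delta>1/(2\sqrt{D-1})$ the potential is not convex, as one sees by placing the test functions from the proof of Theorem 3.5 on $D$-regular balls.

### 4.2 A tree without independent branches

This example is in the spirit of Frączyk's. Let $(k_j)_{j\in\mathbb Z}$ be independent and uniform on $\{2,3\}$. Join $j$ to $j+1$ by $k_j$ parallel edges, and let $G$ be the universal cover, rooted above $0$. This is an ergodic unimodular tree [1, Section 9]. Its degrees are at least four, so (3.3) gives $\rho(P_G)\le\sqrt3/2$.

Nevertheless, the bounded centered incentive $\eta=\deg-5$ has no equilibrium in the linear–quadratic game. An action rule takes a single value $x_j$ above each $j$, so $I_j=k_j(x_j-x_{j+1})$ is stationary and square integrable. Equation (2.3) would give
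$$
I_n-I_0=\sum_{j=1}^n(k_{j-1}+k_j-5).
$$
The left side is bounded in $L^2$, while the variance of the right side tends to infinity.

## 5 Proofs of Theorems 3.1 and 3.3

On $L^2(\mathsf P_i)$, let $\Pi_n$ be the conditional expectation given the first $n$ generations of the branch, with their types. Thus $\Pi_0$ is the mean, and $\Pi_1$ conditions on the type of the top vertex. The operators $\Lambda_0=\Pi_0$ and $\Lambda_n=\Pi_n-\Pi_{n-1}$ are mutually orthogonal projections with sum $I$. In this section, $\|\cdot\|_2$ is the norm in the relevant product of the spaces $L^2(\mathsf P_i)$.

We view a square-integrable function $x$ in two ways.

*From an edge.* Join an $\bar i$-branch $T$ to an $i$-branch $T'$, and let $X_i(T,T')$ be the value of $x$ at the top of $T$. Put $X_i^{a,b}=(\Lambda_a\otimes\Lambda_b)X_i$.

*From the root.* Given that the root has type $s$, the function $x$ is a function $x^s$ of $k(s)$ independent branches. For $1\le j\le k(s)$, define
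$$
U_j=\sum_{b\ge1}\Pi_{b-1}\otimes\dots\otimes\Lambda_b\otimes\dots\otimes\Pi_{b-1},
$$
with $\Lambda_b$ in position $j$.

**Lemma 5.1.** *We have $\sum_j\|U_jx^s\|_2^2\le\|x^s\|_2^2$ for every $s$. Moreover, for every $i$,*
$$
\nu_i\|X_i\|_2^2=\sum_s\pi(s)\sum_{j:\,\tau_j(s)=i}\|x^s\|_2^2, \tag{5.1}
$$
$$
\nu_i\sum_{b\ge1}\sum_{a\le b}\|X_i^{a,b}\|_2^2=\sum_s\pi(s)\sum_{j:\,\tau_j(s)=i}\|U_jx^s\|_2^2. \tag{5.2}
$$

*Proof.* The operator $U_j$ is the sum of the projections $\Lambda_{n_1}\otimes\dots\otimes\Lambda_{n_{k(s)}}$ for which $n_j$ is positive and strictly larger than every other index. These index sets are disjoint for different $j$, which proves the first claim. Identity (5.1) is a case of (2.2).

For (5.2), fix $b\ge1$. The inner sum on the left equals $\|(\Pi_b\otimes\Lambda_b)X_i\|_2^2$. Suppose that the distinguished edge is the $j$th edge at the root. The first $b$ generations of $T$ consist of the root type $s$ and the first $b-1$ generations of each branch other than the $j$th. The order of branches of equal type is immaterial, because $x^s$ is symmetric in them. Hence $\Pi_b\otimes\Lambda_b$ acts on $x^s$ as the $b$th summand of $U_j$. Apply (2.2) and sum over $b$. ∎

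The next lemma turns (3.1) into weights that depend only on the edge types. It uses the standard recursion for Green functions on trees.

**Lemma 5.2.** *Suppose that (3.1) holds with $\alpha-\varepsilon$ in place of $\alpha$, for some $\varepsilon>0$. Then there are numbers $0\le\gamma_i\le\Gamma_i$ such that $\Gamma_i\gamma_{\bar i}=\beta_i^2$ and*
$$
\Gamma_{\tau_j(s)}+\sum_{l\ne j}\gamma_{\tau_l(s)}\le\alpha(s)\quad\text{for all }s\text{ and }1\le j\le k(s). \tag{5.3}
$$

*Proof.* Let $Q(\varphi)$ be the right side of (3.1) minus the left side. For a branch $T$, let $g(T)$ be the infimum of $Q(\varphi)$ over finitely supported $\varphi$ on $T$ that equal one at the top vertex. By hypothesis and (2.2), $g\ge\varepsilon$ almost surely under each $\mathsf P_i$. Define
$$
g_i=\operatorname*{ess\,inf}_{\mathsf P_i}g,\qquad\gamma_i=\frac{\beta_i^2}{g_i},\qquad\Gamma_i=g_{\bar i}.
$$
Clearly $\Gamma_i\gamma_{\bar i}=\beta_i^2$.

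Join independent branches $T\sim\mathsf P_{\bar i}$ and $T'\sim\mathsf P_i$. By (2.2), $Q\ge0$ on the resulting tree almost surely. Hence $g(T)a^2+g(T')b^2\ge2\beta_iab$ for all real $a,b$, that is, $g(T)g(T')\ge\beta_i^2$. By independence, $g_{\bar i}g_i\ge\beta_i^2$, which says that $\gamma_i\le\Gamma_i$.

Finally, fix $s$ and $j$, and put $i=\tau_j(s)$. An $\bar i$-branch $T$ has top type $s$ with positive probability. On this event its subbranches $T_l$, $l\ne j$, are independent with laws $\mathsf P_{\tau_l(s)}$. Minimizing over each of them gives
$$
g(T)=\alpha(s)-\sum_{l\ne j}\frac{\beta_{\tau_l(s)}^2}{g(T_l)} .
$$
By independence, all the $g(T_l)$ are simultaneously as close as we like to their essential infima with positive probability. Therefore $g_{\bar i}\le\alpha(s)-\sum_{l\ne j}\gamma_{\tau_l(s)}$, which is (5.3). ∎

*Proof of Theorem 3.1.* Replacing $\alpha$ by $\alpha+\varepsilon$ and letting $\varepsilon\downarrow0$ at the end, we may use Lemma 5.2. By (2.2) and orthogonality,
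$$
\mathbb E\sum_{v\sim o}\beta_{\tau(o,v)}x_ox_v=\sum_i\nu_i\beta_i\sum_{a,b\ge0}\iint X_i^{a,b}(T,T')\,X_{\bar i}^{b,a}(T',T)\,\mathsf P_{\bar i}(dT)\,\mathsf P_i(dT').
$$
Since $X_i^{0,0}=m_i/\nu_i$, the terms with $a=b=0$ give the finite sum in (3.2).

For $(a,b)\ne(0,0)$, put $w_i(a,b)=\Gamma_i$ if $b\ge a$, and $w_i(a,b)=\gamma_i$ otherwise. Then $w_i(a,b)\,w_{\bar i}(b,a)\ge\beta_i^2$. Hence $|\beta_i|$ times the absolute value of the corresponding integral is at most
$$
\tfrac12w_i(a,b)\|X_i^{a,b}\|_2^2+\tfrac12w_{\bar i}(b,a)\|X_{\bar i}^{b,a}\|_2^2 .
$$
We sum these bounds, using $\nu_i=\nu_{\bar i}$. The left side of (3.2) is then at most
$$
\sum_i\nu_i\Big[\gamma_i\|X_i\|_2^2+(\Gamma_i-\gamma_i)\sum_{b\ge1}\sum_{a\le b}\|X_i^{a,b}\|_2^2\Big].
$$
By (5.1) and (5.2), this equals
$$
\sum_s\pi(s)\sum_j\Big[\gamma_{\tau_j(s)}\|x^s\|_2^2+\big(\Gamma_{\tau_j(s)}-\gamma_{\tau_j(s)}\big)\|U_jx^s\|_2^2\Big].
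$$
By the first claim of Lemma 5.1 and by (5.3), a nonempty sum over $j$ is at most
$$
\Big[\sum_j\gamma_{\tau_j(s)}+\max_j\big(\Gamma_{\tau_j(s)}-\gamma_{\tau_j(s)}\big)\Big]\|x^s\|_2^2\le\alpha(s)\|x^s\|_2^2 .
$$
This proves (3.2). ∎

For Theorem 3.3, we follow the direction of deepest dependence for many steps and average along the resulting path. The averaging is borrowed from the standard proof that trees have Yu's property A [17].

*Proof of Theorem 3.3.* Fix a real $\lambda\notin\Sigma$ and let $\delta=\operatorname{dist}(\lambda,\Sigma)$. The kernel $M=(A-\lambda)^2-\delta^2$ has some finite range $r$, and $M_G\ge0$ almost surely. Fix $L\in\mathbb N$ and put $R=L+r$. We claim that
$$
\mathbb E[x_o(Mx)_o]\ge-\frac CL\,\mathbb Ex_o^2 \tag{5.4}
$$
whenever $x$ has conditional mean zero given the typed ball $B_{4R}(G,o)$, with $C$ independent of $L$.

Since $\mathcal S$ is finite, such rules form a closed subspace of finite codimension. For large $L$, (5.4) shows that $A-\lambda$ is bounded below on this subspace. Thus $\lambda$ is not in the essential spectrum, and it remains to prove (5.4).

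**Step 1.** Condition on the typed ball $F=B_R(G,o)$. The branches attached to its outgoing half-edges $e$ are independent. So the conditional $L^2$ space is the orthogonal sum of the ranges of $\bigotimes_e\Lambda_{n_e}$, over multi-indices $\mathbf n=(n_e)$. Let $e^-\in F$ be the vertex carrying $e$. For $\mathbf n\ne0$ and $u\in F$, define
$$
N_{\mathbf n}(u)=\max_{e:\ n_e\ge1}\big(d_G(u,e^-)+n_e\big),
$$
and put $N_0=0$.

Let $\mathsf E_{u,n}$ average over an independent resampling of all branches outside $B_n(G,u)$. For $u\in F$ and $n\ge2R$, this ball consists of $F$ and the first $n-d_G(u,e^-)$ generations of the branch at each $e$. Hence $\mathsf E_{u,n}$ is the projection onto the components with $N_{\mathbf n}(u)\le n$.

Our assumption on $x$ gives $\mathsf E_{v,4R}\,x_v=0$ at every vertex $v$. So for $v\in F$, the function $x_v$ has only components with $N_{\mathbf n}(v)>4R$. For these components, $N_{\mathbf n}>2R$ throughout $F$.

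**Step 2.** Fix such an $\mathbf n$. Each $u\in F$ has at most one neighbor $u'\in F$ with $N_{\mathbf n}(u')\le N_{\mathbf n}(u)$. Indeed, if $e$ attains the maximum at $u$, then $u'$ must be the neighbor closer to $e^-$. Put $\mathsf p(u)=u'$ if this neighbor exists, and $\mathsf p(u)=u$ otherwise. For $v\in B_r(G,o)$, define
$$
a_{v,w}(\mathbf n)=\Big(\frac1L\,\#\{0\le j<L:\mathsf p^j(v)=w\}\Big)^{1/2}.
$$
The squares form a probability vector in $w$. Of any two adjacent vertices, one is mapped to the other by $\mathsf p$, so their probability vectors are within $1/L$ in total variation. It follows that
$$
1-\frac rL\le\sum_wa_{o,w}(\mathbf n)\,a_{v,w}(\mathbf n)\le1\quad\text{for }v\in B_r(G,o). \tag{5.5}
$$

Let $\varphi(v,w)$ be obtained from $x_v$ by multiplying its $\mathbf n$-component by $a_{v,w}(\mathbf n)$. This number depends only on the restriction $N$ of $N_{\mathbf n}$ to $B_L(G,v)$. By Step 1, we can therefore write
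$$
\varphi(v,w)=\sum_Na_{v,w}(N)\prod_{u\in B_L(G,v)}\big(\mathsf E_{u,N(u)}-\mathsf E_{u,N(u)-1}\big)\,x_v .
$$
Here $N$ ranges over integer functions on $B_L(G,v)$ with values above $2R$, and those that do not occur contribute zero. The expression does not involve the root. Thus $\varphi(v,w)$ is a square-integrable function of the typed doubly rooted graph $[G,v,w]$, and it vanishes if $d_G(v,w)\ge L$.

**Step 3.** Apply $M_G\ge0$ to the finitely supported function $\varphi(\cdot,o)$, and then use (2.1):
$$
0\le\mathbb E\sum_{u,v}M(u,v)\varphi(u,o)\varphi(v,o)=\mathbb E\sum_vM(o,v)\sum_w\varphi(o,w)\varphi(v,w).
$$
The coefficients $M(o,v)$ are bounded and determined by $F$. By orthogonality and (5.5),
$$
\Big|\mathbb E\Big[\sum_w\varphi(o,w)\varphi(v,w)-x_ox_v\,\Big|\,F\Big]\Big|\le\frac r{2L}\,\mathbb E[x_o^2+x_v^2\mid F].
$$
Summing over $v\in B_r(G,o)$ and using (2.1) once more gives (5.4). ∎

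## 6 Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* (i) Condition (3.1) holds with $\beta\equiv1$ and $\alpha=\rho\deg$. Let $P_0$ be the self-adjoint operator on $\mathcal H$ with quadratic form $\sum_im_im_{\bar i}/\nu_i$. Its rank is at most $|\mathcal T|$, and (3.2) says that
$$
\|P-P_0\|\le\rho. \tag{6.1}
$$
Suppose that the spectral subspace of $P$ for $\{|\lambda|>\rho\}$ had dimension larger than $|\mathcal T|$. It would contain some $x\ne0$ with $P_0x=0$. Then $\|(P-P_0)x\|=\|Px\|>\rho\|x\|$, contradicting (6.1).

(ii) If $\rho<1$, then the eigenvalue $1$ is isolated by (i), and it is simple by ergodicity. So $\Delta$ is invertible on $\mathcal H_0$.

The converse is an Alon–Boppana argument. If every centered $\eta$ has an equilibrium, then $\Delta$ is a bijection of $\mathcal H_0$. Its inverse is bounded, so $\mathcal E(x)\ge\gamma\|x\|^2$ on $\mathcal H_0$ for some $\gamma>0$.

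Suppose that $\rho=1$. Let $\varphi_u$ be the Perron eigenvector of the walk killed outside $B_R(G,u)$, normalized to have maximum one. For large $R$, its eigenvalue at $u=o$ exceeds $1-\gamma/2$ with positive probability. Since $\mu$ has no atoms, this event has a subset $E$ of arbitrarily small positive measure. The nonzero bounded rule
$$
x_v=\sum_{u:\,[G,u]\in E}\varphi_u(v)
$$
satisfies $x\ge0$ and $Px\ge(1-\gamma/2)x$. Hence $\mathcal E(x)\le\frac\gamma2\|x\|^2$.

On the other hand, subtracting the projection of $x$ onto the constants and using the Cauchy–Schwarz inequality gives
$$
\mathcal E(x)\ge\gamma\big(1-D\,\mu(x\ne0)\big)\|x\|^2 .
$$
By (2.1), $\mu(x\ne0)\le(D+1)^R\mu(E)$. For small $\mu(E)$, the two bounds contradict each other. ∎

*Proof of Theorem 3.5.* Take $t=\sqrt{d-1}$ in (3.3). For $k\ge d$,
$$
t+\frac{k-1}t=\frac{k+d-2}{\sqrt{d-1}}\le\rho k .
$$
Thus $\rho(P_G)\le\rho$. With one edge type, $P_0$ is the projection onto the constants, so (6.1) gives $\|P|_{\mathcal H_0}\|\le\rho$. In particular, $\sum_n\|P^n\xi\|\le\|\xi\|/(1-\rho)$. This proves (3.4), both modes of convergence, uniqueness, and the norm bound.

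It remains to show that every $\lambda\in[-\rho,\rho]$ lies in both spectra. This also gives the optimality of the constant. The spectral measure of the $d$-regular tree at a vertex has support $[-\rho,\rho]$ [8]. So for each $\varepsilon>0$, applying a suitable polynomial in the walk operator to a point mass gives a radial function $\varphi\ne0$ on that tree with
$$
\|(P_{T_d}-\lambda)\varphi\|_{\ell^2}\le\varepsilon\|\varphi\|_{\ell^2}.
$$
Choose $R$ so that $\varphi$ is supported within radius $R-1$.

Fix another degree $d'$ charged by $\pi$. Call $u$ a *center* if all vertices within distance $2R$ of $u$ have degree $d$, and all those at distance $2R+1$ have degree $d'$. The root is a center with positive probability. Centers exist almost surely, because the spectral gap makes $\mu$ ergodic. Copying $\varphi$ around one center and letting $\varepsilon\downarrow0$ shows that $\lambda\in\operatorname{spec}(P_G)$.

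Distinct centers are more than $2R$ apart, since otherwise one of them would have a vertex of degree $d'$ within distance $2R$. Copying $\varphi$ around every center therefore defines a nonzero action rule $x$. By (2.1), $\|(P-\lambda)x\|\le\varepsilon\|x\|$. Hence $\lambda\in\operatorname{spec}(P)$, and since $\lambda\ne1$, it lies in $\operatorname{spec}(P|_{\mathcal H_0})$. ∎

## 7 Proof of Theorem 3.7

Throughout this section, $\mu=\mathrm{UGW}_\infty(\pi)$, and constants depend only on $\pi$. We first derive a weak Poincaré inequality from Theorem 3.1.

**Lemma 7.1.** *For every bounded rule $x$ and every $\ell\ge1$,*
$$
\inf_{a\in\mathbb R}\|x-a\|^2\le C\ell^2\,\mathcal E(x)+Ce^{-c\ell}\|x\|_\infty^2. \tag{7.1}
$$

*Proof.* **Step 1.** Let $\kappa(v)$ be the number of infinite components of $G-v$. The *core* is the set $\{\kappa\ge2\}$. A core vertex $v$ has exactly $\kappa(v)$ neighbors in the core. Give it the type consisting of $\kappa(v)$ and the finite branches at $v$. The typed core then determines $G$.

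Let $q<1$ be the probability that a branch is finite. Under $\mathrm{UGW}(\pi)$, the root has degree $n$ and $\kappa(o)=k$ with probability
$$
\pi'(n,k)=\pi_n\binom nk(1-q)^kq^{n-k}.
$$
For $k\ge2$, the top of an infinite branch has degree $n$ and $k-1$ infinite subbranches with probability proportional to
$$
n\pi_n\binom{n-1}{k-1}(1-q)^{k-1}q^{n-k}=\frac{k\,\pi'(n,k)}{1-q}.
$$
In both cases the branches are conditionally independent, each conditioned only on being finite or infinite. So, given $\kappa(o)\ge2$, the typed core is a tree as in Definition 2.1 with one edge type.

Let $y=x-a$, where $a$ is chosen so that $\mathbb E[\kappa(o)y_o;\kappa(o)\ge2]=0$. Then $\|y\|_\infty\le2\|x\|_\infty$. Keep only the core edges in $\mathcal E$, and apply Theorem 3.1 to the core, with $t=1+\theta$ in (3.3). Since
$$
\kappa-t-\frac{\kappa-1}t=\frac\theta{1+\theta}(\kappa-2-\theta),
$$
we obtain
$$
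\mathcal E(x)\ge\frac\theta{1+\theta}\,\mathbb E\big[(\kappa(o)-2-\theta)y_o^2;\ \kappa(o)\ge2\big].
$$
Consequently, for $0<\theta\le1$,
$$
\mathbb E[y_o^2;\kappa(o)\ge3]\le\theta\,\mathbb Ey_o^2+\frac2\theta\,\mathcal E(x). \tag{7.2}
$$

**Step 2.** Call the components of $G-\{\kappa\ge3\}$ *cells*. We claim that the root lies in a cell with more than $\ell$ vertices with probability at most $Ce^{-c\ell}$.

Orient $G$ away from $o$, and call a vertex a *fork* if at least two of its children have infinitely many descendants. The second fork on a path from $o$ has $\kappa\ge3$. So the cell of $o$ is contained in the set $Z$ of vertices whose path from $o$ contains at most one fork.

We use the Harris decomposition [11, Section 5.7]. The vertices with infinitely many descendants form a Galton–Watson tree, with a different offspring law at the root, in which a non-root vertex has exactly one child with probability less than one. Each vertex of this tree carries at most $D$ independent subcritical Galton–Watson trees. These have bounded offspring, so their sizes have an exponential moment. The set $Z$ consists of at most $D+1$ paths whose lengths have geometric tails, together with the subcritical trees they carry. Thus $|Z|$ has an exponential moment, which proves the claim.

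**Step 3.** A cell $S$ with $|S|\le\ell$ has a neighbor $b$ with $\kappa(b)\ge3$. Every vertex of $S$ is joined to $b$ by at most $\ell$ edges that meet $S$. By the Cauchy–Schwarz inequality,
$$
\sum_{v\in S}y_v^2\le2\ell\sum_{b\notin S,\ b\sim S}y_b^2+2\ell^2\sum_{\text{edges }\{u,v\}\text{ meeting }S}(y_u-y_v)^2 .
$$
A vertex is adjacent to at most $D$ cells, and an edge meets at most one cell. So (2.1) and Step 2 give
$$
\mathbb Ey_o^2\le3D\ell\,\mathbb E[y_o^2;\kappa(o)\ge3]+2\ell^2\mathcal E(x)+Ce^{-c\ell}\|x\|_\infty^2 .
$$
Insert (7.2) with $\theta=1/(6D\ell)$, and absorb $\frac12\mathbb Ey_o^2$ into the left side. Since $\|y\|^2\le D\,\mathbb Ey_o^2$, we obtain (7.1). ∎

Applying (7.1) to indicators of invariant events and letting $\ell\to\infty$ shows that $\mu$ is ergodic.

*Proof of Theorem 3.7.* (i) We use the standard argument of [15]. The semigroup $e^{-t\Delta}$ preserves $\mathcal H_0$ and contracts $L^\infty$. By (7.1), the function $u(t)=\|e^{-t\Delta}\zeta\|^2$ satisfies
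$$
u'(t)=-2\mathcal E(e^{-t\Delta}\zeta)\le-\frac2{C\ell^2}\big(u(t)-Ce^{-c\ell}\|\zeta\|_\infty^2\big).
$$
Hence $u(t)\le(De^{-2t/(C\ell^2)}+Ce^{-c\ell})\|\zeta\|_\infty^2$. Take $\ell=\max(1,t^{1/3})$.

(ii) Let $S_\ell$ be the spectral projection of $\Delta$ for $(0,\ell^{-2}]$. It annihilates constants. By (i), every bounded $\zeta$ satisfies
$$
\|S_\ell\zeta\|\le C\exp\big(t\ell^{-2}-ct^{1/3}\big)\|\zeta\|_\infty\quad\text{for all }t\ge0 .
$$
Taking $t$ to be a small multiple of $\ell^3$ gives $\|S_\ell\zeta\|\le Ce^{-2c_1\ell}\|\zeta\|_\infty$ for some $c_1>0$. Splitting $\xi$ according to whether $|\xi|\le e^{c_1\ell}$, we get
$$
\|S_\ell\xi\|^2\le Ce^{-2c_1\ell}+C\,\mathbb E\big[\xi_o^2;\ |\xi_o|>e^{c_1\ell}\big].
$$
Let $\sigma$ be the spectral measure of $\xi$ for $\Delta$. It has no atom at zero, because $\mu$ is ergodic and $\xi\in\mathcal H_0$. By Fubini's theorem,
$$
\int\lambda^{-2}\,\sigma(d\lambda)\le\|\xi\|^2+\int_1^\infty4\ell^3\|S_\ell\xi\|^2\,d\ell\le C+C\,\mathbb E\big[\xi_o^2\log^4(e+|\xi_o|)\big]<\infty .
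$$
So $\xi$ lies in the range of $\Delta$. Uniqueness up to a constant follows from ergodicity.

(iii) Let $k=2$ if $\pi_2>0$. Otherwise $\pi_1>0$, and we choose any $k\ge3$ with $\pi_k>0$. A *link* is a vertex of degree $k$ with exactly two neighbors that are not leaves. The components of the set of links are paths. Call such a component $v_1,\dots,v_{\ell-1}$ an *$\ell$-chain*.

For $\ell\ge5$, the probability $w_\ell$ that the root lies in an $\ell$-chain is at least $e^{-C\ell}$. To see this, prescribe the $O(\ell)$ vertices of a chain and its leaves. Then end the chain on each side at a vertex of degree at least three whose other branches are all infinite.

Let $g(z)=\cos2\pi z-\cos4\pi z$, where $\pi$ has its usual numerical meaning. Define $\varphi_\ell=g(j/\ell)$ on the vertex $v_j$ of each $\ell$-chain and on the leaves adjacent to it, and $\varphi_\ell=0$ elsewhere. Since $g(z)=g(1-z)$, this is an action rule. We have
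$$
\sum_{j=1}^{\ell-1}g(j/\ell)=0,\qquad\sum_{j=1}^{\ell-1}g(j/\ell)^2=\ell .
$$
By (2.1), it follows that $\varphi_\ell\in\mathcal H_0$ and $\|\varphi_\ell\|^2\ge w_\ell$.

Both $g$ and $g'$ vanish at $0$ and $1$, so $|\Delta\varphi_\ell|\le C\ell^{-2}$ everywhere. Moreover, $\Delta\varphi_\ell$ vanishes except on the chains and their neighbors, a set of measure at most $Cw_\ell$. The unit vectors $e_\ell=\varphi_\ell/\|\varphi_\ell\|$ therefore have disjoint supports and satisfy
$$
e_\ell\in\mathcal H_0,\qquad\|\Delta e_\ell\|\le C\ell^{-2},\qquad\|e_\ell\|_\infty\le e^{C\ell}. \tag{7.3}
$$

By Jensen's inequality for the spectral measure,
$$
\|e^{-t\Delta}e_\ell\|\ge e^{-Ct/\ell^2}\ge e^{-Ct/\ell^2-C\ell}\|e_\ell\|_\infty .
$$
Taking $t=\ell^3$ shows that the exponent in (i) is optimal.

Finally, choose increasing integers $\ell_j\ge5\cdot2^j$ with $\omega(De^{C\ell_j})\le2^{-j}\ell_j^4$, where $C$ is as in (7.3). Put
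$$
\xi=\sum_{j\ge1}j\,\ell_j^{-2}e_{\ell_j},\qquad\eta=\deg\cdot\,\xi .
$$
Then $\eta\in\mathcal H$ is centered, and $\mathbb E[\eta_o^2\,\omega(|\eta_o|)]\le D\sum_jj^22^{-j}<\infty$. If $\Delta x=\xi$ for some $x\in\mathcal H$, then
$$
j\,\ell_j^{-2}=\langle\xi,e_{\ell_j}\rangle=\langle x,\Delta e_{\ell_j}\rangle\le C\|x\|\,\ell_j^{-2}\quad\text{for all }j,
$$
which is impossible. ∎

## 8 Proof of Theorem 3.9

We combine Lemma 7.1 with the truncation method of De Giorgi and Stampacchia. Constants may now also depend on $W$ and $\|\eta\|_\infty$.

*Proof of Theorem 3.9.* **Step 1.** Let $E$ be an event with $m=\mu(E)\in(0,\frac12]$. For $x=\mathbf 1_E$, the left side of (7.1) is at least $m/2$. Taking $\ell$ to be a large multiple of $\log(1/m)$ gives
$$
\mathcal E(\mathbf 1_E)\ge\iota(m):=\frac{cm}{\log^2(1/m)}. \tag{8.1}
$$
With $\iota(0)=0$, the function $\iota$ is strictly increasing on $[0,\frac12]$.

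**Step 2.** The functional $\Phi:\mathcal H\to(-\infty,\infty]$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and has a minimizer $x^n$ on $\{\|x\|_\infty\le n\}$. Let $a_n$ be a median of $x^n$, and put $m(t)=\mu(x^n>t)$.

For $t\ge a_n$ and $h>0$, let $u=\min((x^n-t)^+,h)$. Then $\|x^n-u\|_\infty\le n$, and the increments of $u$ and of $x^n-u$ along an edge have the same sign. Since $W(a+b)\ge W(a)+W(b)$ when $ab\ge0$, we have $\Phi(x^n)\ge\Phi(x^n-u)+\Phi(u)$. Minimality gives $\Phi(u)\le0$, so
$$
\frac12\mathbb E\sum_{v\sim o}W(u_o-u_v)\le\|\eta\|_\infty\,h\,m(t). \tag{8.2}
$$

For all large $b$, the growth assumption gives $|z|\le b\mathbf 1_{\{z\ne0\}}+Cb^{1-p}W(z)$. An edge along which $u$ changes has an endpoint where $x^n>t$. By (8.1), (8.2) and (2.1),
$$
h\,\iota(m(t+h))\le\int_t^{t+h}\mathcal E(\mathbf 1_{\{x^n>z\}})\,dz=\frac12\mathbb E\sum_{v\sim o}|u_o-u_v|\le\big(Db+Cb^{1-p}h\big)m(t).
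$$
Choosing $b=h^{1/p}$, we get $\iota(m(t+h))\le Ch^{1/p-1}m(t)$ for all large $h$.

Consequently, there is a constant $C'$ independent of $n$ such that, for $j\ge1$,
$$
m(t)\le2^{-j}\quad\Longrightarrow\quad m\big(t+C'j^{2p/(p-1)}\big)\le2^{-j-1}.
$$
Starting from $m(a_n)\le\frac12$, we obtain $\mu\big(x^n-a_n>C'j^{1+2p/(p-1)}\big)\le2^{-j}$ for all $j$. The same argument applies to $-x^n$ and $-\eta$. Hence the sequence $x^n-a_n$ is bounded in $\mathcal H$.

**Step 3.** Let $x^*$ be a weak limit point of this sequence. Since $\eta$ is centered, adding a constant does not change $\Phi$. So $\Phi(x^*)\le\lim_n\Phi(x^n)\le\Phi(y)$ for every bounded $y$. Truncating an arbitrary $y\in\mathcal H$ increases no interaction term, and the linear term converges as the truncation level grows. Thus $x^*$ minimizes $\Phi$ over $\mathcal H$, and $\Phi(x^*)$ is finite.

Let $E$ be any event on which $\max_{v\sim o}|x_o^*-x_v^*|$ is bounded. Adding $\varepsilon\mathbf 1_E$ to $x^*$ changes only interaction terms with bounded arguments, so we may differentiate at $\varepsilon=0$. Using (2.1) and the oddness of $W'$, we find
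$$
\mathbb E\Big[\sum_{v\sim o}W'(x_o^*-x_v^*)-\eta_o;\ E\Big]=0 .
$$
Since $E$ is arbitrary and such events exhaust $\mathcal G_*$, equation (2.3) holds. Hence $x^*$ is a quenched Nash equilibrium. ∎

## References

[1] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12, 2007.

[2] Á. Backhausz, B. Szegedy and B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Structures Algorithms* 47, 2015.

[3] I. Benjamini, G. Kozma and N. Wormald. The mixing time of the giant component of a random graph. *Random Structures Algorithms* 45, 2014.

[4] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163, 2015.

[5] C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46, 2018.

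[6] Y. Bramoullé, R. Kranton and M. D'Amours. Strategic interaction and networks. *Amer. Econ. Rev.* 104, 2014.

[7] H. Jardón-Sánchez and L. M. Tóth. Skeletons and spectra: Bernoulli graphings are relatively Ramanujan. arXiv preprint, 2025.

[8] H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.* 92, 1959.

[9] R. Lyons and F. Nazarov. Perfect matchings as IID factors on non-amenable groups. *European J. Combin.* 32, 2011.

[10] R. Lyons, R. Pemantle and Y. Peres. Ergodic theory on Galton–Watson trees: speed of random walk and dimension of harmonic measure. *Ergodic Theory Dynam. Systems* 15, 1995.

[11] R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.

[12] E. Neuman and S. Tuschmann. Potential games on unimodular random graphs. arXiv:2604.13836, 2026.

[13] E. Neuman and S. Tuschmann. Stochastic games on large sparse graphs. arXiv:2602.15557, 2026.

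[14] D. Piau. Théorème central limite fonctionnel pour une marche au hasard en environnement aléatoire. *Ann. Probab.* 26, 1998.

[15] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.

[16] W. Woess. *Random Walks on Infinite Graphs and Groups.* Cambridge University Press, 2000.

[17] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.* 139, 2000.
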